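# On the Price of Short Discrete Horizons for Deterministic Black-Box Methods in Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiten and Pfeiffer showed that the Receding Horizon Control (RHC) method, with a terminal cost taken from the static problem, reaches an accuracy $\varepsilon$ with a prediction horizon of order $L=\log(1/\varepsilon)$. We determine the price of shortening this horizon. We consider deterministic black-box methods that combine operator-vector products, static problems and time-discrete control problems in exact arithmetic, each subproblem being charged its number of unknown vectors. If no subproblem has more than $s$ unknown vectors, the optimal worst-case work is of order $L\log(2+L/s)$. The result holds for uniformly conditioned classes of infinite-dimensional systems with bounded operators. Exponential convergence with respect to the work is therefore best possible, and it requires $s$ to be at least of order $L$. With products alone, applying the Riccati operator to one vector has complexity $L\log L$.

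**Key words.** Receding horizon control, Riccati equation, lower bounds, information-based complexity, iterative refinement.

**AMS subject classifications.** 49N10, 49M27, 65Y20, 68Q17.

## 1. Introduction

### 1.1. Context

This article concerns the cost of solving the linear-quadratic problem

$$
\inf_{u}\ \frac12\int_0^\infty \|Cy(t)\|^2+\|u(t)\|^2\,dt,\qquad \dot y=Ay+Bu,\quad y(0)=y_0. \tag{P}
$$

Its solution is $\bar u(t)=-B^*\Pi e^{A_\pi t}y_0$, where $A_\pi=A-BB^*\Pi$ and $\Pi$ is the nonnegative solution to

$$
A^*\Pi+\Pi A+C^*C-\Pi BB^*\Pi=0. \tag{1.1}
$$

Problems with affine terms reduce to (P) once the solution to the static problem has been subtracted [1, Section 6].

Breiten and Pfeiffer [1, Theorems 5.2 and 6.4] analyzed the RHC method with prediction horizon $T$, a sufficiently large sampling time $\tau$, and a terminal cost given by the static multiplier. For (P) they obtained an error of order at most $e^{-\lambda(2T-\tau)}$, for some $\lambda>0$. An accuracy $\varepsilon$ is thus reached with $T$ proportional to

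$$L=\log(1/\varepsilon).$$

The appeal of the method lies in the small size of its subproblems, so it is natural to ask whether they really have to grow with $L$. One could solve further static problems, learn the terminal cost from earlier iterations, or revisit earlier time intervals.

We answer this question for a class of methods containing all these strategies, defined in Section 1.2. Let $W(\varepsilon,s)$ be the least worst-case work of a deterministic black-box method whose subproblems are time-discrete and have at most $s$ unknown vectors. For the classes of bounded systems defined in Section 1.3, our main result is the two-sided estimate

$$
c\,L\log\Big(2+\frac Ls\Big)\ \le\ W(\varepsilon,s)\ \le\ M\,L\log\Big(2+\frac Ls\Big), \tag{1.2}
$$

valid for all small $\varepsilon$ and all $s\ge1$. A horizon of order $L$, as in [1], gives the optimal work, of order $L$. No admissible choice of terminal costs or static problems retains this work with $s=o(L)$. The lower bound already holds for stable self-adjoint systems with full control and full observation.

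Related work on short horizons provides upper bounds. The influence of the terminal cost is quantified in [4]. Overlapping Schwarz methods converge linearly with respect to the number of sweeps [6, 15]. For (P), a sweep has to cover a time interval of length of order $L$, so that subproblems of fixed size lead to a count of order $L^2$. Estimate (1.2) lowers this to $L\log L$.

Sharp lower bounds are known for linear equations, for deterministic methods [7] and for randomized ones [2, 12]. They are of order $L$ when the conditioning is fixed. Quantum query bounds for Riccati problems, in a different model, are given in [14]. We are not aware of an earlier lower bound growing faster than $L$ for uniformly conditioned linear-quadratic problems, or of one that quantifies the effect of the horizon.

The idea behind the lower bound is to construct a system whose optimal costate contains infinitely many independent copies of itself. The $h$-th copy can be extracted at a loss exponential in $h$. A method must therefore return to that copy whenever it has gained a number of digits of order $h$, which suggests a work of order $\sum_{s<h<L}L/h$. The main difficulty is to prove that one operation cannot serve many scales $h$ at once.

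Section 2 contains the inequality that resolves this difficulty. The system is constructed in Section 3 and a method of optimal order in Section 4. Estimate (1.2) is proved in Section 5 (Theorem 5.1).

### 1.2. Black-box methods

The state, control and observation spaces $Y$, $U$, $Z$ are all equal to the real space $\ell^2$. A *method* receives $y_0$ and learns about $(A,B,C)$ only through two kinds of operations.

- A *product* applies one of $A,A^*,B,B^*,C,C^*$ to a vector. Its size is $1$.
- A *direct solve* of size $m$ takes matrices $E_0,\dots,E_4\in\mathbb R^{m\times m}$, a finite-rank operator $F$ on $Y^m$, and $b\in Y^m$. With
$$
\mathcal A=E_0\otimes I+E_1\otimes A+E_2\otimes A^*+E_3\otimes BB^*+E_4\otimes C^*C,
$$
it returns $(\mathcal A+F)^{-1}b$ if $\mathcal A$ and $\mathcal A+F$ are invertible, and an error message otherwise.

Each operation is chosen as an arbitrary deterministic function of $y_0$ and of the previous answers. All other computations are exact and free. The output is a finite sum $u(t)=\sum_j\chi_j(t)u_j$, with $\chi_j\in L^2(0,\infty)$ and $u_j\in U$. The *work* is the sum of the sizes of the operations. The *discrete horizon* is the largest size.

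The static optimality system, with any right-hand side, is a direct solve of size $2$. The optimality system of a control problem discretized by $n$ steps of a fixed Runge–Kutta scheme has size $O(n)$. The step lengths, source terms and linear terminal cost are arbitrary. The terminal Hessian can be a multiple of the identity plus any finite-rank operator, and rational expressions in the data can be included through auxiliary unknowns. Time-discrete versions of the RHC method and of Schwarz methods, as well as polynomial and rational Krylov methods, fit into this framework.

### 1.3. Assumptions

The operators $A,B,C$ are bounded, $(A,B)$ is stabilizable, and $(A,C)$ is detectable. These systems satisfy the assumptions of [1] with $V=Y$, and (1.1) has a unique nonnegative self-adjoint solution. Set

$$
H=\begin{pmatrix}A&-BB^*\\-C^*C&-A^*\end{pmatrix}.
$$

By [1, Theorem 2.1], the optimality system $(\dot y,\dot p)=H(y,p)$, $y(0)=y_0$, $p(T)=q$ has a unique solution. We write $p(0)=\Pi(T)y_0+G(T)q$. By [1, Lemma 3.1] and the exponential stability of $A_\pi$, there is $\beta\ge1$ such that, for all $T\geq0$,

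$$
\|A\|,\|B\|,\|C\|,\|\Pi\|\le\beta,\qquad
\|e^{A_\pi T}\|,\ \|G(T)\|,\ \|\Pi(T)-\Pi\|\le\beta e^{-T/\beta}. \tag{1.3}
$$

Let $\mathcal S_\beta$ be the class of systems satisfying (1.3). We define $W(\varepsilon,s)$ as the least worst-case work of a method with discrete horizon at most $s$ that guarantees

$$
\|u-\bar u\|_{L^2(0,\infty;U)}\le\varepsilon\quad\text{for all systems in }\mathcal S_\beta\text{ and all }\|y_0\|\le1 .
$$

The method may depend on $\beta$, $\varepsilon$ and $s$. Unless stated otherwise, $c$ and $M$ denote positive constants that depend only on $\beta$ and may change from line to line.

## 2. Decreasing families of norms

This section is independent of control theory. Let $\Lambda\ge2$ and $\delta_0\ge\dots\ge\delta_N>0$. On the space of finitely supported real sequences $x=(x_h)_{h\ge1}$, let $\|\cdot\|_0\ge\dots\ge\|\cdot\|_N$ be norms induced by inner products, such that

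$$
\delta_i\max_h\Lambda^{-h}|x_h|\ \le\ \|x\|_i\ \le\ \delta_i\sum_h\Lambda^h|x_h|. \tag{2.1}
$$

We write $\Delta_{ab}=\log(\delta_a/\delta_b)$ for $a\le b$, and $\Delta=\Delta_{0N}$.

**Theorem 2.1.** *Assume that, for $i=1,\dots,N$, the norms $\|\cdot\|_{i-1}$ and $\|\cdot\|_i$ coincide on a subspace of codimension at most $d_i$, where $d_i$ is an integer with $1\le d_i\le d$. Then*

$$
\sum_{i=1}^N d_i\ \ge\ c\,\Delta\log(2+\Delta/d),
$$

*where $c>0$ depends only on $\Lambda$.*

*Remark 2.2.* For diagonal norms, (2.1) forces the $h$-th weight to change whenever $\log\delta_i$ has dropped by a large multiple of $h$, and the theorem reduces to a harmonic sum. In general, a change of rank one affects all coordinates. The summation over dyadic scales used below is in the spirit of the information-transfer argument of [9].

### 2.1. Comparison of consecutive scales

Set $\kappa=\log(6\Lambda^2)$. For $j\ge1$, split $x=x'+x''$, where $x'$ is supported in $\{h\le j\}$ and $x''$ in $\{h>j\}$. Both inequalities in (2.1) give

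$$
\|x'\|_b\le\delta_b\sum_{h\le j}\Lambda^h|x_h|\le2\Lambda^{2j}e^{-\Delta_{ab}}\|x\|_a .
$$

Using this also with $b=a$, we obtain

$$
\|x'\|_b\le\tfrac12e^{\kappa j-\Delta_{ab}}\|x\|_a,\qquad \|x''\|_a\le\tfrac12e^{\kappa j}\|x\|_a. \tag{2.2}
$$

Fix an integer $n\ge\max(\Delta,2)$. For integers $r\geq 0$ with $2^r\le n$, let $\mathcal X_r$ be the space of sequences supported in $\{2^r<h\le n\}$. For $a\le b$ and $t>0$, let $\nu_r^{ab}(t)$ be the largest dimension of a subspace of $\mathcal X_r$ on which $\|\cdot\|_b\le e^{-t}\|\cdot\|_a$.

Denote by $e^{-\mu_l}$, with $0\le\mu_1\le\mu_2\le\cdots$, the singular values of the identity map from $(\mathcal X_r,\|\cdot\|_a)$ to $(\mathcal X_r,\|\cdot\|_b)$. Then $\nu_r^{ab}(t)=\#\{l:\mu_l\ge t\}$. With $t_r=4\kappa2^r$, we define

$$
\varphi_r(a,b)=\frac1{t_r}\int_0^{t_r}\nu_r^{ab}(t)\,dt=\sum_l\min(1,\mu_l/t_r).
$$

**Lemma 2.3.** *Under the assumptions of Theorem 2.1, the following statements hold.*

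1. *$\varphi_r(i-1,i)\le d_i$.*
2. *$\varphi_r(a,b')\le\varphi_r(a,b)+\varphi_r(b,b')$ for $a\le b\le b'$.*
3. *For $r\ge1$, we have $\varphi_r(a,b)\le\varphi_{r-1}(a,b)$. If moreover $\Delta_{ab}\ge3\kappa2^r$, then $\varphi_r(a,b)\le\varphi_{r-1}(a,b)-2^{r-2}$.*

*Proof.* A subspace on which $\|\cdot\|_i\le e^{-t}\|\cdot\|_{i-1}$ has trivial intersection with the subspace on which the two norms coincide. This proves the first statement.

For a subspace $\mathcal G\subset\mathcal X_r$, let $e^{-v_{ab}(\mathcal G)}$ be the product of the singular values of the identity from $(\mathcal G,\|\cdot\|_a)$ to $(\mathcal G,\|\cdot\|_b)$. This is a ratio of volumes, so $v_{ab'}=v_{ab}+v_{bb'}$. All singular values are at most $1$. Cauchy's interlacing theorem therefore shows that $v_{ab}$ is nondecreasing with respect to inclusion. It also shows that the minimum of $v_{ab}$ over subspaces of dimension $k$ is $\mu_1+\dots+\mu_k$. Hence

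$$
\varphi_r(a,b)=\min_{\mathcal G\subset\mathcal X_r}\big(\dim(\mathcal X_r/\mathcal G)+v_{ab}(\mathcal G)/t_r\big).
$$

The second statement follows by testing this formula for $(a,b')$ with the intersection of minimizers for $(a,b)$ and $(b,b')$.

For the third statement, put $j=2^r$. Then $t_{r-1}=2\kappa j$ and

$$
\varphi_{r-1}(a,b)-\varphi_r(a,b)=\frac1{2\kappa j}\int_0^{2\kappa j}\big(\nu_{r-1}^{ab}(t)-\nu_r^{ab}(2t)\big)\,dt .
$$

The integrand is nonnegative, since $\mathcal X_r\subset\mathcal X_{r-1}$.

Suppose now that $\Delta_{ab}\ge3\kappa j$, and let $t\in[\kappa j,2\kappa j]$. Take $\mathcal G\subset\mathcal X_r$ of dimension $\nu_r^{ab}(2t)$ on which $\|\cdot\|_b\le e^{-2t}\|\cdot\|_a$. Let $x=x'+x''$, with $x'$ supported in $\{j/2<h\le j\}$ and $x''\in\mathcal G$. By (2.2),

$$
\|x\|_b\le\tfrac12\big(e^{-2\kappa j}+e^{\kappa j-2t}\big)\|x\|_a\le e^{-t}\|x\|_a .
$$

These vectors form a subspace of $\mathcal X_{r-1}$ of dimension $\dim\mathcal G+j/2$. The integrand is thus at least $j/2$ on half of the interval. ∎

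### 2.2. Summation over the scales

*Proof of Theorem 2.1.*

*Step 1: progress in one step.* There is a nonzero $x$, supported in $\{h\le d_i+1\}$, with $\|x\|_i=\|x\|_{i-1}$. The first inequality in (2.2) yields

$$
\Delta_{i-1,i}\le\kappa(d_i+1)\le2\kappa d_i. \tag{2.3}
$$

In particular, $\sum_id_i\ge\Delta/(2\kappa)$.

*Step 2: nested partitions.* Let $\mathcal I_r$ be the family of intervals obtained by cutting $[0,N]$ at the indices

$$
a_k=\min\{a:\Delta_{0a}\ge kt_r\},\qquad k=0,\dots,\lfloor\Delta/t_r\rfloor .
$$

Since $t_r=2t_{r-1}$, the partition $\mathcal I_{r-1}$ refines $\mathcal I_r$. Set $\Sigma_r=\sum_{[a,b]\in\mathcal I_r}\varphi_r(a,b)\ge0$. Lemma 2.3 gives

$$
\Sigma_0\le\sum_id_i,\qquad \Sigma_r\le\sum_{[a,b]\in\mathcal I_r}\varphi_{r-1}(a,b)\le\Sigma_{r-1}.
$$

*Step 3: decrease at each scale.* Suppose that $d+1\le2^r\le\Delta/(4\kappa)$. By (2.3), $kt_r\le\Delta_{0a_k}\le kt_r+\kappa2^r$. Each interval $[a_k,a_{k+1}]$ therefore satisfies $\Delta_{a_ka_{k+1}}\ge3\kappa2^r$. There are $\lfloor\Delta/t_r\rfloor\ge\Delta/(8\kappa2^r)$ such intervals. The third statement of Lemma 2.3 then improves the last inequality to

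$$
\Sigma_r\le\Sigma_{r-1}-\frac{\Delta}{32\kappa}.
$$

At least $\log_2(\Delta/(16\kappa d))$ values of $r$ are admissible. Together with Step 1, this gives

$$
\sum_id_i\ge\frac{\Delta}{32\kappa}\max\Big(1,\log_2\frac{\Delta}{16\kappa d}\Big),
$$

which implies the theorem. ∎

## 3. A linear-quadratic problem on a binary tree

### 3.1. Construction and optimal solution

Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $(e_\omega)$ indexed by the finite words $\omega$ in the letters $1$ and $2$. We write $e$ for the vector of the empty word. For $i=1,2$, set

$$
V_ie_\omega=e_{i\omega},\qquad S_i=V_i+V_i^* .
$$

The $V_i$ are isometries with orthogonal ranges, $V_i^*e=0$, and $\|S_i\|\le2$. The $S_i$ are Voiculescu's free semicircular operators [13]. The computation below is an instance of subordination in free probability, but we carry it out directly.

Define $R=(39-S_1)^{1/2}$, so that $6\le R\le7$, and put $\gamma=\langle(3+R)^{-1}e,e\rangle\in(0,1)$. The system is

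$$
A_0=-(3+\gamma+S_2),\qquad B_0=(R^2-A_0^2)^{1/2},\qquad C_0=I .
$$

Since $-6\le A_0\le-1$ and $R^2\ge37$, the operator $B_0$ is well defined and $B_0\ge I$.

**Lemma 3.1.** *The Riccati operator of this system is $\Pi_0=(R-A_0)^{-1}$. For $y_0=e$, the optimal control is $-B_0e^{-tR}z$, where $z=\Pi_0e$.*

*Proof.* The operator $D=R-A_0$ is positive definite and satisfies $DA_0+A_0D+D^2=R^2-A_0^2=B_0^2$. Multiplying by $D^{-1}$ on both sides gives (1.1). Equation (1.1) also gives $\Pi_0A_\pi=-A_0\Pi_0-I=-R\Pi_0$. Hence $\Pi_0e^{A_\pi t}=e^{-tR}\Pi_0$. ∎

The next lemma exhibits the copies of $z$ mentioned in the introduction.

**Lemma 3.2.** *There is a finite positive measure $\sigma$ on $(0,1)$, having a positive continuous density on some interval, such that*

$$
V_2^*\,\pi(V_1^*)\,z=-\Big(\int\pi\,d\sigma\Big)z\quad\text{for every polynomial }\pi. \tag{3.1}
$$

*Moreover, $V_2^*e^{-tR}z=-\theta(t)z$ with $\theta(t)\ge e^{-7t}/10$, for all $t\ge0$.*

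*Proof.* Let $w\in\ker V_1^*$. The vectors $V_1^jw$ are pairwise orthogonal. We have $S_1w=V_1w$ and $S_1V_1^jw=V_1^{j+1}w+V_1^{j-1}w$ for $j\ge1$. It follows that

$$
(r+r^{-1}-S_1)^{-1}w=\sum_{j\ge0}r^{j+1}V_1^jw,\qquad 0<r<1 .
$$

Define $r(t)\in(0,1)$ by $r+r^{-1}=39+t$. We apply the identity

$$
\frac1{3+\sqrt x}=\frac1\pi\int_0^\infty\frac{\sqrt t}{(t+9)(t+x)}\,dt
$$

to the operator $39-S_1$ and obtain

$$
(3+R)^{-1}w=\sum_{j\ge0}g_jV_1^jw,\qquad g_j=\int r^j\,d\sigma(r). \tag{3.2}
$$

Here $\sigma$ is the image of the measure $\frac{r(t)\sqrt t}{\pi(t+9)}dt$ under $t\mapsto r(t)$. It is finite and has a positive continuous density on $(0,r(0))$. The choice $w=e$ shows that $g_0=\gamma$.

Let $\tilde z$ be the fixed point of the contraction $x\mapsto(3+R)^{-1}(e-V_2x)$, and take $w=e-V_2\tilde z$. Then $V_1^*w=0$ and $V_2^*w=-\tilde z$. By (3.2), $\tilde z=\sum_jg_jV_1^jw$, so that

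$$
V_2^*(V_1^*)^k\tilde z=g_kV_2^*w=-g_k\tilde z,\qquad k\ge0 .
$$

For $k=0$, this gives

$$
(R-A_0)\tilde z=(3+R)\tilde z+V_2\tilde z+(\gamma\tilde z+V_2^*\tilde z)=e .
$$

Thus $\tilde z=z$, and (3.1) follows.

Finally, the closed span of the $V_1^jw$ is invariant under $S_1$. It therefore contains $e^{-tR}z=e^{-tR}(3+R)^{-1}w$. The coefficient of $w$ in this vector is

$$
\theta(t)=\frac{\langle e^{-tR}(3+R)^{-1}w,w\rangle}{\|w\|^2}\ge\frac{e^{-7t}}{10},
$$

and $V_2^*$ annihilates all the other terms. ∎

### 3.2. Coinvariant subspaces

We call $\mathcal K\subset\mathcal F$ *coinvariant* if it is a finite-dimensional subspace with $V_1^*\mathcal K\subset\mathcal K$ and $V_2^*\mathcal K\subset\mathcal K$. In that case

$$
\operatorname{dist}(V_i^*x,\mathcal K)\le\operatorname{dist}(x,\mathcal K)\quad\text{for all }x\in\mathcal F. \tag{3.3}
$$

These subspaces will record what a method has learned. They play the role of the spaces of partial derivatives in Nisan's lower bounds for noncommutative computation [8].

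**Lemma 3.3.** *There exist $\Lambda\ge2$ and $z_1,z_2,\ldots\in\mathcal F$ with the following property. For every coinvariant $\mathcal K$, the number $\delta=\operatorname{dist}(z,\mathcal K)$ is positive, and every finitely supported sequence $x$ satisfies*

$$
\delta\max_h\Lambda^{-h}|x_h|\le\operatorname{dist}\Big(\sum_hx_hz_h,\mathcal K\Big)\le\delta\sum_h\Lambda^h|x_h| .
$$

*Proof.* Let $\pi_h$ be the orthonormal polynomial of degree $h-1$ in $L^2(\sigma)$. These polynomials are bounded in the unweighted $L^2$ space of an interval on which the density of $\sigma$ is bounded below. Expand them in the normalized Legendre polynomials of that interval, whose coefficients grow at most geometrically by the three-term recurrence. This shows that the absolute values of the coefficients of $\pi_h$ sum to at most $\Lambda^h$, for some $\Lambda\ge2$.

Set $z_h=\pi_h(V_1^*)z$. The upper bound follows from (3.3). By (3.1),

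$$
V_2^*\pi_h(V_1^*)\sum_kx_kz_k=-x_hz,
$$

and (3.3) gives the lower bound. This identity also shows that the $z_h$ are linearly independent. If $\delta$ were zero, they would all lie in $\mathcal K$, which is impossible. ∎

The following lemma controls the effect of a direct solve. It is related to Kronecker-type theorems for rational expressions in semicircular operators [5].

**Lemma 3.4.** *Let $\mathcal K$ be coinvariant.*

1. *If $b\in\mathcal K$, then $\mathcal K+\mathbb RS_jb$ is coinvariant for $j=1,2$.*
2. *Let $D_0,D_1,D_2\in\mathbb R^{m\times m}$ be such that $\mathcal D=D_0\otimes I+D_1\otimes S_1+D_2\otimes S_2$ is invertible on $\mathcal F^m$. If $\mathcal Dv\in\mathcal K^m$, then $\mathcal K+\operatorname{span}(v_1,\dots,v_m)$ is coinvariant.*

*Proof.* The vector $V_i^*S_jb-V_i^*V_j^*b$ equals $b$ or $0$, which proves the first statement.

For $x\in\mathcal F^m$ and $\psi\in\mathcal F$, write $[x,\psi]=(\langle x_k,\psi\rangle)_k\in\mathbb R^m$. Define the matrix $\Gamma$ by $\Gamma a=[\mathcal D^{-1}(a\otimes e),e]$. Fix $i\in\{1,2\}$ and a finitely supported $\psi\in\mathcal K^\perp$, and define

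$$
Je_\omega=\sum_{\omega'}\psi_{\omega'}\,e_{\omega i\omega'} .
$$

The operator $J$ is bounded, being a finite linear combination of isometries. We have $Je=V_i\psi$, and $J$ commutes with $V_1$ and $V_2$. Since $\mathcal K^\perp$ is invariant under $V_1$ and $V_2$, it contains the range of $J$. Thus $J^*$ vanishes on $\mathcal K$.

For nonempty $\omega$, we also have $V_j^*Je_\omega=JV_j^*e_\omega$. Consequently,

$$
S_iJ=JS_i+\langle\cdot,e\rangle\psi,\qquad S_jJ=JS_j\quad(j\ne i).
$$

We take adjoints and apply $J^*$ to each component of $\mathcal Dv$. This gives

$$
0=\mathcal DJ^*v+(D_i[v,\psi])\otimes e .
$$

Therefore $[V_i^*v,\psi]=[J^*v,e]=-\Gamma D_i[v,\psi]$.

The finitely supported vectors of $\mathcal K^\perp$ are dense in $\mathcal K^\perp$, because this subspace is closed and has finite codimension. We conclude that $V_i^*v+\Gamma D_iv\in\mathcal K^m$, which proves the second statement. ∎

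## 4. A recursive short-horizon method

We call *$\eta$-solver* a method that returns a vector $p$ with $\|p-\Pi y_0\|\le\eta\|y_0\|$, for all systems in $\mathcal S_\beta$ and all $y_0$. In this section $0<\eta\le1/e$. We set $\rho=3\beta^3$, so that $\|H\|\le\rho$ and $\|A_\pi\|\le\rho-1$.

The first solver is a discretization of one subproblem of the RHC method.

**Lemma 4.1.** *There is an $\eta$-solver consisting of one direct solve of size at most $M\log(1/\eta)$. There is also an $\eta$-solver that uses products only, in a number depending only on $\eta$ and $\beta$.*

*Proof.* Let $\mathcal E=e^{TH}$, written as a $2\times2$ block operator. By the definition of $\Pi(T)$ and $G(T)$, we have $\mathcal E_{22}^{-1}=G(T)$ and $\mathcal E_{21}+\mathcal E_{22}\Pi(T)=0$. The truncation $\tilde{\mathcal E}=\sum_{j\le n}(TH)^j/j!$ satisfies

$$
\|\tilde{\mathcal E}-\mathcal E\|\le\vartheta:=2^{-n}e^{2\rho T}. \tag{4.1}
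$$

We look for a polynomial $(y,p)(t)=\sum_{j\le n}t^j\xi_j$ such that

$$
(j+1)\xi_{j+1}=H\xi_j\quad(0\le j<n),\qquad y(0)=y_0,\qquad p(T)=0 .
$$

This is a direct solve of size $2n+2$. Eliminating $\xi_1,\dots,\xi_n$ reduces it to $\tilde{\mathcal E}_{22}p(0)=-\tilde{\mathcal E}_{21}y_0$.

If $\vartheta\le1/(2\beta)$, then $\|\tilde{\mathcal E}_{22}^{-1}\|\le2\beta$, the system is invertible, and

$$
\|p(0)-\Pi(T)y_0\|\le2\beta\,\big\|\big(\tilde{\mathcal E}_{21}+\tilde{\mathcal E}_{22}\Pi(T)\big)y_0\big\|\le M\vartheta\|y_0\| .
$$

By (1.3), we obtain $\|p(0)-\Pi y_0\|\le\frac\eta2\|y_0\|$ by choosing first $T$ and then $n$ of order $\log(1/\eta)$.

For the second solver, we treat the reduced equation by Richardson's iteration on the normal equations. Products with $\tilde{\mathcal E}_{22}$ and its adjoint cost $O(n)$ operations, and its norm and the norm of its inverse are bounded in terms of $\eta$ and $\beta$. ∎

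The accuracy can be improved without lengthening the horizon. We use the spectral projector of $H$, as in the sign-function method of Roberts [11].

**Lemma 4.2.** *There is a projector $\mathcal P$ onto the graph of $\Pi$, with $\|\mathcal P\|\le M$, and a real polynomial $f_\eta$ of degree at most $M\log(1/\eta)$ such that $\|f_\eta(H)-\mathcal P\|\le\eta^2$. The polynomial depends only on $\eta$ and $\beta$.*

*Proof.* By (1.1), in the variables $(y,p-\Pi y)$ the operator $H$ becomes

$$
\begin{pmatrix}A_\pi&-BB^*\\0&-A_\pi^*\end{pmatrix}.
$$

Let $\Omega=\{\zeta\in\mathbb C:|\zeta|\le\rho,\ \operatorname{Re}\zeta\le-1/(2\beta)\}$. By (1.3), the resolvent of $A_\pi$ is bounded by $2\beta^2$ outside the interior of $\Omega$. The resolvent of $H$ is therefore bounded by $M$ outside the interior of $\Omega\cup(-\Omega)$. The Riesz projector $\mathcal P$ associated with $\Omega$ has the graph of $\Pi$ as its range, and $\|\mathcal P\|\le M$.

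The Bernstein–Walsh theorem [10, Theorem 6.3.1] states that a function holomorphic near a compact set with connected complement can be approximated uniformly on that set by polynomials, with an error decaying geometrically in the degree. We apply it to the function equal to $1$ near $\Omega$ and to $0$ near $-\Omega$. By symmetry, the polynomials can be taken real. Cauchy's formula gives the operator estimate. ∎

The algorithm below squares the accuracy, up to a constant. Its recursive use follows the binary-cascade iterative refinement of Kiełbasiński [3].

> **Algorithm 1.** Input: $y_0$ and an $\eta$-solver.
>
> 1. Apply the solver to $y_0$ and call the result $p_1$.
> 2. Compute $(y',p')=f_\eta(H)(y_0,p_1)$ by products.
> 3. Apply the solver to $y_0-y'$ and call the result $p_2$.
> 4. Return $p'+p_2$.

**Lemma 4.3.** *There is $M_1\ge1$, depending only on $\beta$, such that Algorithm 1 is an $M_1\eta^2$-solver. Besides the two calls to the given solver, it uses at most $M\log(1/\eta)$ products.*

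*Proof.* The pair $(y',p')$ is within $M\eta^2\|y_0\|$ of $\mathcal P(y_0,p_1)$, which lies on the graph of $\Pi$. Hence $\|p'-\Pi y'\|\le M\eta^2\|y_0\|$. Since $\mathcal P$ fixes $(y_0,\Pi y_0)$, we also have $\|y_0-y'\|\le M\eta\|y_0\|$. It follows that

$$
\|p'+p_2-\Pi y_0\|\le\|p'-\Pi y'\|+\eta\|y_0-y'\|\le M_1\eta^2\|y_0\| .
$$

The number of products is given by Lemma 4.2. ∎

## 5. Sharp estimate of the work

We can now state the main result. Recall that $L=\log(1/\varepsilon)$ and that methods are understood in the sense of Section 1.2.

**Theorem 5.1.** *There is an absolute constant $\beta_0$ with the following property. For every $\beta\ge\beta_0$, there exist $c,M,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all integers $s\ge1$,*

$$
c\,L\log(2+L/s)\ \le\ W(\varepsilon,s)\ \le\ M\,L\log(2+L/s).
$$

*Moreover:*

1. *The lower bound remains valid if the error is measured only in $L^2(0,1;U)$ and only systems with $A=A^*\le-I$, $BB^*\ge I$ and $C=I$ are considered.*
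2. *A work of at most $ML\log L$ is achieved with products alone.*
3. *The same bounds hold for the task of computing $\Pi y_0$ to within $\varepsilon$.*

*Remark 5.2.* For $s\ge L$, the optimal work is of order $L$, so that no method converges faster than exponentially with respect to its work. If $s=o(L)$, then $W(\varepsilon,s)/L\to\infty$. If $s\le L^{a}$ for a fixed $a<1$, the work is of order $L\log L$. In this last range, static problems and short-horizon problems save at most a constant factor over plain products.

*Remark 5.3.* The lower bound also applies to the problem with finite horizon $\bar T\ge ML$ and no terminal cost. Indeed, by (1.3), its optimal control differs from $\bar u$ on $(0,1)$ by at most $Me^{-\bar T/\beta}$.

*Proof of Theorem 5.1.*

*Step 1: a family of systems.* On $\hat Y=\mathcal F\oplus\ell^2$, let $\hat A=A_0\oplus(-I)$ and $\hat B=B_0\oplus I$. Fix a unit vector $y_0\in Y$. For orthogonal maps $\Phi\colon Y\to\hat Y$ and $\Psi\colon U\to\hat Y$ with $\Phi y_0=(e,0)$, set

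$$
A=\Phi^*\hat A\Phi,\qquad B=\Phi^*\hat B\Psi,\qquad C=I. \tag{5.1}
$$

These systems satisfy the conditions of statement 1. They are orthogonally equivalent, so they belong to a common class $\mathcal S_{\beta_0}$. By Lemma 3.1,

$$
\Phi\Pi y_0=(z,0),\qquad \Psi\bar u(t)=(-B_0e^{-tR}z,0). \tag{5.2}
$$

*Step 2: choice of $\Phi$ and $\Psi$.* Consider a method with work at most $W$ and discrete horizon at most $s$ on this family. We construct $\Phi$ and $\Psi$ while the method runs, following the resisting-oracle technique of [7].

After $i$ operations, $\Phi$ and $\Psi$ are isometries defined on finite-dimensional subspaces, which contain $y_0$ and all vectors submitted or returned so far. We maintain a coinvariant subspace $\mathcal K_i$ such that

$$
\operatorname{ran}\Phi\subset\mathcal K_i\oplus\ell^2,\qquad \operatorname{ran}\Psi\subset B_0\mathcal K_i\oplus\ell^2. \tag{5.3}
$$

Initially, $\mathcal K_0=\mathbb Re$.

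The next operation, of size $m_{i+1}$, submits finitely many vectors. For a direct solve, we write $F=\sum_k\langle\cdot,a_k\rangle b_k$ and count the components of $b$, $a_k$ and $b_k$ as submitted. We extend $\Phi$ and $\Psi$ to these vectors by mapping an orthonormal basis of the new directions to orthonormal vectors of $\{0\}\oplus\ell^2$ that are orthogonal to the current range. This preserves (5.3).

We then perform the operation with $\hat A$ and $\hat B$ on the transported data. There are four cases.

- A product with $C$ or $C^*$, or an error message, returns no new vector. A product with $B^*$ gives a vector of $B_0\mathcal K_i\oplus\ell^2$. We keep $\mathcal K_{i+1}=\mathcal K_i$.
- For a product with $A=A^*$, the $\mathcal F$-component of the answer is $A_0b$ with $b\in\mathcal K_i$. We adjoin $S_2b$ to $\mathcal K_i$.
- For a product with $B$, this component is $B_0^2b=(39-S_1-A_0^2)b$ with $b\in\mathcal K_i$. We adjoin $S_1b$, $S_2b$ and $S_2^2b$.
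- For a successful direct solve of size $m$, we move the finite-rank term to the right-hand side. The $\mathcal F$-component $v$ of the answer then satisfies
$$
(D_0\otimes I+D_1\otimes S_1+D_2\otimes S_2+D_3\otimes S_2^2)\,v\in\mathcal K_i^m,
$$
for some real matrices $D_k$, and the operator on the left is invertible. Introducing $v'=S_2v$ gives an invertible system of size $2m$ of the form treated in Lemma 3.4. We adjoin the components of $v$ and $v'$.

In every case, Lemma 3.4 shows that $\mathcal K_{i+1}$ is coinvariant, and

$$
\mathcal K_i\subset\mathcal K_{i+1},\qquad \dim\mathcal K_{i+1}-\dim\mathcal K_i\le3m_{i+1}. \tag{5.4}
$$

We extend $\Phi$ or $\Psi$ isometrically by adding the components of the answer to its range, and we return their preimages. Then (5.3) holds with $\mathcal K_{i+1}$.

At any stage, $\Phi$ and $\Psi$ can be completed to orthogonal maps, and all answers given so far are correct for the resulting system (5.1). The method therefore stops after some number $N$ of operations, with $\sum_im_i\le W$ and $m_i\le s$. We treat the vectors $u_j$ of its output as submitted, and then complete $\Phi$ and $\Psi$.

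*Step 3: proof of the lower bound.* Set $\delta_i=\operatorname{dist}(z,\mathcal K_i)$. By construction, $\Psi u(t)\in B_0\mathcal K_N\oplus\ell^2$. Using (5.2) and $B_0\ge I$, and then (3.3) and Lemma 3.2, we obtain

$$
\|u(t)-\bar u(t)\|\ge\operatorname{dist}(e^{-tR}z,\mathcal K_N)\ge\tfrac1{10}e^{-7t}\delta_N .
$$

An error of at most $\varepsilon$ in $L^2(0,1;U)$ thus forces $\delta_N\le10e^7\varepsilon$. If the output is instead an $\varepsilon$-approximation of $\Pi y_0$, the same construction gives $\delta_N\le\varepsilon$. Since $\delta_0$ is a positive absolute constant, in both cases

$$
\Delta=\log(\delta_0/\delta_N)\ge L/2
$$

for small $\varepsilon$.

Define $\|x\|_i=\operatorname{dist}(\sum_hx_hz_h,\mathcal K_i)$. By Lemma 3.3, these are norms satisfying (2.1). They are induced by inner products and decrease with $i$. The norms $\|x\|_{i-1}$ and $\|x\|_i$ coincide whenever $\sum_hx_hz_h$ is orthogonal to $\mathcal K_i\ominus\mathcal K_{i-1}$. By (5.4), Theorem 2.1 applies with $d_i=3m_i$ and $d=3s$. It yields

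$$
3W\ge c\,\frac L2\log\Big(2+\frac{L}{6s}\Big),
$$

which proves all the lower bounds.

*Step 4: computation of $\Pi y_0$.* Let $K\ge1$ be a constant depending only on $\beta$, and assume that $L\ge2$. For $l\ge1$, set $\eta_k=e^{-2^kl}/M_1$, so that $\eta_{k+1}=M_1\eta_k^2$.

Lemma 4.1 provides an $\eta_0$-solver of size at most $M_2l$, with $M_2\ge1$. If $\min(s,L)\ge M_2$, we use it with $l=\min(s,L)/M_2$. Otherwise, or if only products are allowed, we take $l=1$ and use the second solver of that lemma. In both cases the discrete horizon is at most $s$ and the work is $w_0\le Ml$.

Applying Algorithm 1 recursively, we obtain $\eta_k$-solvers with the same discrete horizon. Their work satisfies $w_{k+1}\le2w_k+M2^kl$, and hence

$$
w_k\le M2^kl\,(1+k).
$$

Take the least $k$ with $2^kl\ge KL$. We obtain $p_0$ with $\|p_0-\Pi y_0\|\le\varepsilon^K$. The work is at most $ML\log(2+L/s)$, and at most $ML\log L$ with products alone.

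*Step 5: computation of the control.* Set

$$
(y,p)(t)=\sum_{j\le n}\frac{t^j}{j!}H^j(y_0,p_0),\qquad u(t)=-\mathbf 1_{(0,\tau)}(t)\,B^*p(t).
$$

This requires $O(n)$ products. The optimal state and costate are $e^{tH}(y_0,\Pi y_0)$. By (1.3) and (4.1),

$$
\|u-\bar u\|_{L^2(0,\infty;U)}\le Me^{-\tau/\beta}+M\sqrt\tau\,\big(e^{\rho\tau}\varepsilon^K+2^{-n}e^{2\rho\tau}\big).
$$

We choose $\tau=2\beta L$, then $K$ large enough, and $n$ equal to a sufficiently large multiple of $\lceil L\rceil$. The right-hand side is then at most $\varepsilon$ for small $\varepsilon$, and the additional work is $O(L)$. ∎

## Conclusion

For deterministic black-box methods with time-discrete subproblems, the exponential convergence obtained in [1] from a horizon of order $\log(1/\varepsilon)$ is optimal in terms of work. A discrete horizon $s$ multiplies the optimal work by a factor of exact order $\log(2+\log(1/\varepsilon)/s)$. The obstruction appears for well-conditioned bounded operators, so it does not come from stiffness.

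The lower bound uses infinite-dimensional control and observation spaces. It does not cover randomized methods or subproblems solved exactly in continuous time. The upper bound is proved only for bounded operators and exact arithmetic. These extensions, and the sharp dependence on $\beta$, are left open.
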